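Claude

*Autonomous unpublished manuscript*

UDC: 519.658.4

# The Number of Trials Needed to Estimate the Lipschitz ε-Constant Outside a Set of Small Measure

Every function continuous on a compact interval $[a;b]$ is ε-Lipschitz with some minimal constant $l(\varepsilon)$. Zabotin and Chernyshevskij extended Strongin's algorithm to such functions by replacing $l(\varepsilon)$ with a lower estimate computed from the trials. Their error bound is conditional on this estimate being large enough. We determine how quickly any method of choosing trials can make it large. We require that the estimate, multiplied by a fixed reliability factor $\mu>1$, be at least the minimal $3\varepsilon$-constant outside a fixed fraction $\delta$ of the interval. Let $l(\varepsilon)(b-a)/\varepsilon\le N$, where $N\to\infty$. Deterministic methods need at least order $N$ trials, and passive randomized methods need order $\ln N$. For sequential randomized methods we find both the order and the leading constant. For every integer $t\ge1$ and every $0<\alpha<2t$, failure probability $(1-\delta)^t+o(1)$ can be reached with $(2t+\alpha)\ln N/\ln\ln N$ trials and cannot be reached with $(2t-\alpha)\ln N/\ln\ln N$ trials. The algorithm attaining this bound assumes only continuity and does not know $N$.

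Keywords: ε-Lipschitz functions, Strongin's algorithm, reliability parameter, lower bounds, randomized algorithms

## Introduction

After a linear change of variable we may take the interval to be $[0;1]$. By [Vanderbei, 1999], for every continuous $f$ and every $\varepsilon>0$ there is an $L\ge0$ such that

$$|f(x)-f(y)|\le L|x-y|+\varepsilon \tag{1}$$

for all $x,y\in[0;1]$. Let $l(\varepsilon)$ be the least such $L$. Algorithm A of [Zabotin, Chernyshevskij, 2019] extends the method of [Strongin, 1978] to continuous functions without using $l(\varepsilon)$. From the trial points $v_1,\dots,v_n$ it computes the lower estimate

$$l_n(\varepsilon)=\max_{v_i\ne v_j}\frac{(|f(v_i)-f(v_j)|-\varepsilon)_+}{|v_i-v_j|}, \tag{2}$$

which we have truncated at zero. This estimate is one of the algorithm's three outputs, and a multiple of it serves as the working constant. The limit points are shown to be ε-optimal provided that the working constant is eventually at least $2l(\varepsilon)$. The number of trials needed to bring (2) within a constant factor of the truth is not determined there.

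Taken literally, this requirement is as expensive as exhaustive search. A single peak of height $2\varepsilon$ and slope $N\varepsilon$, placed at random, escapes $n$ trials with probability $1-O(n/N)$. We therefore allow an exceptional set. For $0<\delta<1$, let $l(\varepsilon,\delta)$ be the infimum of those $L\ge0$ for which (1) holds for all $x,y$ in some set of measure at least $1-\delta$. We study the condition

$$\mu\, l_n(\varepsilon)\ge l(c\varepsilon,\delta), \tag{3}$$

where $\mu$ and $c$ are fixed. The inequality $l_n(\varepsilon)\le l(\varepsilon)$ always holds. Algorithm A may fail to satisfy (3) for all $n$ (Example 1).

Put $\Lambda(N)=\ln N/\ln\ln N$ and consider functions with $l(\varepsilon)\le N\varepsilon$. Proposition 1 shows that, for $\mu>1$ and $c\ge3$, a randomized algorithm secures (3) in $(2t+\alpha)\Lambda(N)$ trials with failure probability at most $(1-\delta)^t+o(1)$. Proposition 2 shows that no method can lower the coefficient $2t$, however large $\mu$ and $c$ are.

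Statistical estimates of the ordinary Lipschitz constant are studied in [Wood, Zhang, 1996; Malherbe, Vayatis, 2017] and, under additional smoothness assumptions, in [Huang et al., 2023]. The closest results come from property testing. On a grid of $N$ points, $O(\delta^{-1}\ln N)$ passive trials distinguish a Lipschitz function from one that must be changed on a fraction $\delta$ of the points [Jha, Raskhodnikova, 2013]. The underlying idea, comparing a random point with the nodes of a binary search for it, is due to [Ergün et al., 2000]. For that exact test, order $\ln N$ is necessary even for sequential methods [Chakrabarty et al., 2014]. Our results show that with any factor $\mu>1$ sequential methods go below this order, while passive methods do not.

We use the binary search idea in a modified form. We also use two classical tools: the extension formula of [McShane, 1934], and a martingale version of the fact that a Lipschitz function is nearly affine at most scales [Dorronsoro, 1985]. The plan of hiding a defect at a random level of a tree and counting the levels separated by the trials follows [Belovs, 2018], where it is applied to monotonicity.

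## The estimation algorithm and its justification

A *method* chooses each trial point as a measurable function of the preceding values of $f$ and of a random seed. It is *passive* if it ignores the values. All terms $o(1)$ refer to $N\to\infty$ and are uniform in $f$, $\varepsilon$ and the method. We write $|A|$ for the Lebesgue measure of a set $A$.

Fix an integer $T\ge4$ and put

$$B_j=T^2\left\lceil \frac{\sqrt j}{\ln^3(j+2)}\right\rceil,\qquad h_0=1,\qquad h_j=\frac{h_{j-1}}{B_j},\qquad G_j=h_j\mathbb Z\cap[0;1].$$

The grid $G_j$ divides $[0;1)$ into half-open *cells of level $j$*. Let $I_j(x)=[p_j(x);q_j(x))$ be the cell containing $x$, and let $I_{-1}=I_0$. The *basic points* of level $j$ for $x$ are:

- the left end $p_j(x)$, always;
- the right end $q_j(x)$, if $T$ divides $j$ or $q_j(x)-x\le h_j/T$.

For $j\ge1$ let $j'$ be the largest multiple of $T$ smaller than $j$, and let $0'=0$. Define $\sigma_j(x)$ as the number $\sigma$ of least absolute value such that

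$$|f(q_{j'}(x))-f(p_{j'}(x))-\sigma h_{j'}|\le\varepsilon .$$

It depends only on the cell $I_{j-1}(x)$.

Given a threshold $L>0$, we build sets $Q_j(x)\subset G_j$, starting from $Q_0(x)=\{0,1\}$. Let $Q_j^*(x)$ consist of the points of $Q_j(x)$ that lie in the closure of $I_{j-1}(x)$ and within distance $2Th_j$ of $x$. It contains the basic points of level $j$. Put

$$w_j(x)=\max_{p\in Q_j^*(x)}\bigl(|f(p)-f(x)-\sigma_j(x)(p-x)|-\varepsilon\bigr)_+,\qquad \rho_j(x)=\min\Bigl\{2Th_j,\ \frac{T^2w_j(x)}{L}\Bigr\}. \tag{4}$$

The set $Q_{j+1}(x)$ consists of the basic points of level $j+1$ and all points of $G_{j+1}$ within distance $\rho_j(x)$ of $x$. Its non-basic points are called *additional*. There are none if $\rho_j(x)\le h_{j+1}/T$.

**Algorithm B.**

**In:** a function $f$ continuous on $[0;1]$, a value $\varepsilon>0$, and integers $t\ge1$, $T\ge4$.

**Out:** a sequence of trials and the estimates (2).

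**Step 0.** Draw $x_1,\dots,x_t$ independently and uniformly from $[0;1)$ and evaluate $f$ at them. Put $m=2$.

**Step 1.** Evaluate $f$ at all basic points of levels $0,\dots,m$ for $x_1,\dots,x_t$ that have not yet been tried. Let $\lambda$ be the resulting value of (2).

**Step 2.** For every threshold $L=(1+1/T)^k\in[\lambda;m\lambda]$, $k\in\mathbb Z$, and every $s\le t$, build $Q_1(x_s),\dots,Q_m(x_s)$ in turn and evaluate $f$ at their untried points. Abandon the pair $(L,s)$ before evaluating a set that would bring its total number of additional points above $m/\ln^2m$.

**Step 3.** Replace $m$ by $\lceil(1+1/T)m\rceil$ and return to step 1.

REMARK 1. The algorithm makes about one trial per level for each $x_s$, although level $j$ refines the grid by a factor of nearly $\sqrt j$. The skipped scales are examined only when the misfit $w_j$ is large. Lemma 1 shows that this is enough, and Lemma 2 shows that it is cheap.

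In both lemmas the threshold $L$ is fixed. Let $S_j$ be the set of $x\in[0;1)$ such that (1) holds for all pairs of points in $\{x\}\cup Q_0(x)\cup\dots\cup Q_j(x)$. These are Borel sets, and $S_0\supset S_1\supset\cdots$.

**Lemma 1.** *If $x,y\in S_i$, then*

$$|f(x)-f(y)|\le(1+4/T)\,L\max\{|x-y|,\,Th_i\}+2\varepsilon. \tag{5}$$

*Proof.* Dividing $f$ and $\varepsilon$ by $L$, we may assume $L=1$. Put $d=|x-y|$ and $D=|f(x)-f(y)|-2\varepsilon$. For $k\le i$ we have three observations.

(a) If $p_k(y)\in Q_k(x)$ or $p_k(x)\in Q_k(y)$, then comparing both values with the value at this point gives $D\le d+2h_k$.

(b) If $I_k(x)\ne I_k(y)$ and $d\le h_k/T$, then the grid point between $x$ and $y$ is basic for both. Hence $D\le d$.

(c) If $I_{k-1}(x)=I_{k-1}(y)$ and $Q_k^*(x)\cap Q_k^*(y)\neq\varnothing$, then $D\le d+w_k(x)+w_k(y)$. Indeed, $\sigma_k(x)=\sigma_k(y)$, this slope has absolute value at most 1, and we apply (4) at the common point.

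Let $j$ be the largest index in $\{0,\dots,i\}$ with $d<Th_j$. If $I_{j-1}(x)\ne I_{j-1}(y)$, then $d<Th_j\le h_{j-1}/T$, and (b) gives (5). Assume from now on that $I_{j-1}(x)=I_{j-1}(y)$.

*Case 1: $p_j(y)\in Q_j(x)$, or symmetrically $p_j(x)\in Q_j(y)$.* If $j=i$, then (a) gives (5). Let $j<i$, so that $d\ge Th_{j+1}$.

If $\rho_j(x)\ge2d$ or $\rho_j(y)\ge2d$, then (a) applies with $k=j+1$ and gives $D\le(1+2/T)d$. Otherwise both radii are less than $2d<2Th_j$, so $w_j(x),w_j(y)<2d/T^2$. The point $p_j(y)$ is within $d+h_j\le2Th_j$ of $x$, and therefore belongs to both $Q_j^*(x)$ and $Q_j^*(y)$. Now (c) gives (5).

*Case 2: neither inclusion holds.* Then $j\ge1$ and $I_j(x)\ne I_j(y)$. If $d\le h_j/T$, apply (b). Otherwise

$$\rho_{j-1}(x),\ \rho_{j-1}(y)<d+h_j\le\min\{2Td,\ 2Th_{j-1}\},$$

so $w_{j-1}(x),w_{j-1}(y)<2d/T$. Applying (c) with $k=j-1$ and the common point $p_{j-1}(x)$, we get $D\le(1+4/T)d$. □

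Let $M$ be the least index with $2TLh_M\le\varepsilon$. Lemma 1 implies

$$|f(x)-f(y)|\le(1+4/T)L|x-y|+3\varepsilon,\qquad x,y\in S_M. \tag{6}$$

Let $K(x)$ be the number of additional points in $Q_{j+1}(x)$, summed over all $j<M$ with $x\in S_j$. Thus $K(x)$ counts the additional points used until either (1) is violated or level $M$ is reached.

**Lemma 2.** *For every continuous $f$, every $L>0$ and every $m\ge\max\{M,2\}$,*

$$\int_0^1K(x)\,dx\le \frac{Cm}{\ln^3m},$$

*where $C$ depends only on $T$.*

*Proof.* Again let $L=1$. Below, $C$ denotes various constants depending only on $T$. Put $B=\max_{j\le m}B_j\le C\sqrt m/\ln^3m$.

The set $Q_{j+1}(x)$ has at most $2\rho_j/h_{j+1}+1$ additional points, and none unless $\rho_j>h_{j+1}/T$. Their number is therefore at most $CB\min\{1,w_j(x)/h_j\}$. For each $x$, all but at most four of the indices $j$ counted in $K(x)$ satisfy $j\le M-3$ and $x\in S_{j+2}$. Hence it suffices to prove

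$$\sum_{j\le M-3}\int_{S_{j+2}}\frac{w_j(x)}{h_j}\,dx\le C\sqrt m. \tag{7}$$

We may assume that $M\ge3$ and $S_0\ne\varnothing$. By the choice of $M$, we have $\varepsilon<2Th_k$ for $k<M$.

*1. A Lipschitz approximation.* For $x\in S_0$ put $r(x)=6Th_i$, where $i$ is the largest index below $M$ with $x\in S_i$. Lemma 1 gives

$$|f(x)-f(y)|\le2|x-y|+r(x)+r(y),\qquad x,y\in S_0 .$$

Consequently $g(z)=\inf_{y\in S_0}\{f(y)+r(y)+2|z-y|\}$ is 2-Lipschitz and satisfies $|f-g|\le r$ on $S_0$. In particular,

$$|f(x)-g(x)|\le6Th_k,\qquad x\in S_k,\quad k<M. \tag{8}$$

*2. The error at grid points.* The grid points need not lie in $S_k$, so they require a separate estimate. Let $U_k$ be the union of the cells of level $k$ that meet $S_k$. Then $[0;1)=U_0\supset U_1\supset\cdots$. Define

$$e_k(x)=\frac{h_{k+2}+\bigl|[x-3Th_k;\,x+3Th_k]\setminus U_{k+2}\bigr|}{h_k},$$

where the interval is taken in $\mathbb R$. We claim that

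$$|f(p)-g(p)|\le Ch_ke_k(x),\qquad k\le M-3,\quad x\in S_{k+2},\quad p\in Q_k^*(x). \tag{9}$$

There is a point $z\in S_{k+2}$ with $p\in Q_k(z)$ and $|z-p|\le2Th_ke_k(x)$. Indeed, if $[p;p+h_k)$ misses $U_{k+2}$, then $e_k(x)\ge1$ and we take $z=x$. Otherwise we take $z\in S_{k+2}$ in the leftmost cell of $U_{k+2}$ inside $[p;p+h_k)$. Then $p=p_k(z)$ and $z-p\le h_ke_k(x)$. In both cases (8) gives

$$|f(p)-g(p)|\le(|z-p|+\varepsilon)+6Th_{k+2}+2|z-p|,$$

which proves (9).

Next we show that

$$\sum_{k\le M-3}\int_{S_{k+2}}e_k(x)\,dx\le C\sqrt m. \tag{10}$$

The terms $h_{k+2}/h_k=1/(B_{k+1}B_{k+2})$ sum to at most $C\ln^7m\le C\sqrt m$. By Fubini's theorem the remaining terms contribute at most $6T\sum_k|W_k|$, where

$$W_k=\{z\in\mathbb R\setminus U_{k+2}:\ \operatorname{dist}(z,U_k)\le3Th_k\}.$$

The parts of the sets $W_k$ outside $[0;1)$ have total measure at most $12T$.

The set $[0;1)\setminus U_{M-1}$ is a disjoint union of cells $Z$, where a cell of level $i$ in this union lies in $U_{i-1}\setminus U_i$. Such a cell misses $W_k$ for $k<i-2$. For $k\ge i$ it is disjoint from $U_k$, so $|Z\cap W_k|\le6Th_k$. Thus $\sum_k|Z\cap W_k|\le(2+12T)|Z|$. Summing over $Z$ proves (10).

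*3. The misfit.* Let $g_k$ be the piecewise linear interpolant of $g$ on $G_k$. Its derivative $\dot g_k$ is the average of $\dot g$ over each cell of level $k$. The differences $\dot g_{k+1}-\dot g_k$ are therefore orthogonal in $L^2[0;1]$, and their norms $a_k$ satisfy $\sum a_k^2\le4$. Hence any $m$ of the numbers $a_k$ sum to at most $2\sqrt m$. Since $g_{k+1}-g_k$ vanishes on $G_k$, we also have $\|g_{k+1}-g_k\|_{L^1}\le h_ka_k$.

Let $j\le M-3$, $x\in S_{j+2}$ and $p\in Q_j^*(x)$. Applying (9) at both ends of $I_{j'}(x)$ gives $|\sigma_j(x)-\dot g_{j'}(x)|\le Ce_{j'}(x)$. Also $g(p)=g_j(p)$, and $\dot g_{j'}$ is constant between $x$ and $p$. Together with (8) and (9), this yields, for almost every such $x$,

$$\frac{w_j(x)}{h_j}\le Ce_j(x)+Ce_{j'}(x)+\frac{|g(x)-g_j(x)|}{h_j}+\frac1{h_j}\int_{z\in[0;1],\ |z-x|\le2Th_j}|\dot g_j-\dot g_{j'}|\,dz .$$

Integrate over $S_{j+2}$ and sum over $j$. Each index occurs as $j'$ at most $T+1$ times, so (10) bounds the first two terms by $C\sqrt m$. The third term gives at most

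$$\sum_{j\le M-3}\ \sum_{k\ge j}2^{j-k}a_k\le4\sqrt m,$$

and the fourth gives at most

$$4T\sum_{j\le M-3}\ \sum_{j'\le k<j}a_k\le8T^2\sqrt m .$$

This proves (7). □

**Proposition 1.** *Fix $\mu>1$, $\alpha>0$, $0<\delta<1$ and an integer $t\ge1$. Choose $T\ge4$ so that*

$$(1+1/T)(1+4/T)\le\min\{\mu,\ 1+\alpha/(2t)\}. \tag{11}$$

*Let $f$ be continuous on $[0;1]$ with $l(3\varepsilon,\delta)\le N\varepsilon$, which holds in particular if $l(\varepsilon)\le N\varepsilon$. Then after $n\ge(2t+\alpha)\Lambda(N)$ trials of Algorithm B,*

$$\Pr\{\mu\,l_n(\varepsilon)<l(3\varepsilon,\delta)\}\le(1-\delta)^t+o(1).$$

*Proof.* Let $M_N$ be the least index with $2TNh_{M_N}\le1$. Since $\ln(1/h_j)\sim\frac12j\ln j$, we have $M_N\sim2\Lambda(N)$. Consider the first round of the algorithm with $m\ge M_N$. For large $N$ it has $m\le(1+1/T)M_N+1$.

We first count the trials made up to the end of this round. Every $B_j$ is divisible by $T$, so the events $q_j(x_s)-x_s\le h_j/T$, $j=0,1,\dots$, are independent and have probability $1/T$. By the law of large numbers, with probability $1-o(1)$ steps 0 and 1 use at most $t(1+3/T)m+3t$ trials.

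Step 2 examines $O(\ln m)$ thresholds and so uses $O(m/\ln m)$ trials. The values of $m$ grow geometrically, so the same bound covers all earlier rounds together. By (11), with probability $1-o(1)$ the round ends within $(2t+\alpha)\Lambda(N)$ trials.

If $l(3\varepsilon,\delta)=0$, there is nothing more to prove. Otherwise let $L$ be the largest integer power of $1+1/T$ with $(1+4/T)L<l(3\varepsilon,\delta)$. This threshold is not random. By (11), $\mu L\ge l(3\varepsilon,\delta)$. Since $L<N\varepsilon$, the corresponding index $M$ is at most $m$.

By (6) and the choice of $L$, we have $|S_M|<1-\delta$. So some $x_s$ lies outside $S_M$ with probability at least $1-(1-\delta)^t$. By Lemma 2 and Markov's inequality, with probability $1-O(1/\ln m)$ we have $K(x_s)\le m/\ln^2m$ for every $s$. It remains to show that when both events occur, the estimate (2) exceeds $L$ at the end of the round.

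If $\lambda>L$, this is already true after step 1. If $\lambda\le L\le m\lambda$, step 2 examines $L$ and reaches a pair violating (1) before abandoning $(L,s)$.

The case $L>m\lambda$ is impossible for large $N$. Suppose that $Q_k(x_s)$, $k<m$, has only basic points. These points were tried by the end of step 1, so $|\sigma_k(x_s)|\le\lambda$ and $w_k(x_s)\le2\lambda h_k$. Since $m\ge2T^3B_{k+1}$ for large $N$,

$$\rho_k(x_s)\le2T^2h_k/m\le h_{k+1}/T .$$

By induction the sets $Q_0(x_s),\dots,Q_M(x_s)$ have only basic points. As $\lambda<L$, it follows that $x_s\in S_M$, a contradiction. □

## The lower bound and its proof

**Proposition 2.** *Fix $\mu\ge1$, $c\ge1$, $0<\delta<1$ and a real $\tau>0$, and let $n=\lfloor2\tau\Lambda(N)\rfloor$. For every $\varepsilon>0$ and every method, which may depend on all these parameters and on $N$, there is a continuous piecewise linear $f$ with $l(\varepsilon)\le N\varepsilon$ such that*

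$$\Pr\{\mu\,l_n(\varepsilon)<l(c\varepsilon,\delta)\}\ge(1-\delta)^\tau-o(1).$$

*Proof.* For an integer $m$ put

$$\kappa=\lceil\ln m\rceil,\qquad \beta=\frac1{\kappa\sqrt m},\qquad B=2\kappa^5\lceil\sqrt m\,\rceil .$$

Take the largest $m$ with $m^3B^{m+1}\le N$. Then $m\sim2\Lambda(N)$, so $n/m\to\tau$. In this proof the cells of level $j$ have length $h_j=B^{-j}$. Multiplying $f$ and $\varepsilon$ by a common positive factor does not change the problem, so we assume $\varepsilon=h_{m+1}$. Fix $\delta_1\in(\delta;1)$.

*1. A random 1-Lipschitz function.* For each cell $I$, let $\varphi_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)$ and let $\xi_I$ be uniform on $[-1;1]$, independently for different cells. Put $g_0=0$ and

$$g_j=g_{j-1}+\beta\sum_I\xi_I\varphi_I,\qquad j=1,\dots,m. \tag{12}$$

Because $B$ is even, $g_{j-1}$ is affine on every cell of level $j$. The sum in (12) is over the *active* cells of level $j$, those on which this slope has absolute value at most $1/2$. Thus all $g_j$ are 1-Lipschitz. Put $g=g_m$.

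At a fixed point outside the grids, the slopes of the $g_j$ form a martingale with increments at most $\beta$. By Chebyshev's inequality, any given cell is inactive with probability at most $4\beta^2m=4/\kappa^2$.

*2. The function $f$.* Make the following choices independently of the $\xi_I$:

- choose a level $J$ uniformly from $\{1,\dots,m\}$;
- *mark* each cell of level $J$ independently with probability $\delta_1$;
- put $s=\kappa h_{J+1}$ and $\Gamma=(\omega+\mathbb Z)s$, with an independent $\omega$ uniform on $[0;1)$.

The lattice $\Gamma$ cuts each marked cell $I$ into half-open *pieces*. Give each piece $P$ its own independent coefficient $\xi_P$, uniform on $[-1;1]$. On $P$, let $\tilde f$ be the function produced by (12) with $\xi_I$ replaced by $\xi_P$. Outside the marked cells let $\tilde f=g$.

All these versions agree with $g_{J-1}$ at the ends of the cells of level $J$. Hence $\tilde f$ is 1-Lipschitz between consecutive points of $\Gamma$. Moreover $|\tilde f-g_{J-1}|\le h_J$ everywhere, and on a piece $P$ of an active cell $I$,

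$$|\tilde f-g_{J-1}-\beta\xi_P\varphi_I|\le h_{J+1}. \tag{13}$$

Call the intervals $[\gamma-s/m^2;\gamma+s/m^2]\cap[0;1]$, $\gamma\in\Gamma\cap[0;1]$, *zones*. Obtain $f$ from $\tilde f$ by linear interpolation across each zone. For large $m$ the Lipschitz constant of $f$ is at most $1+2Bm^2/\kappa\le m^3$. Therefore $l(\varepsilon)\le m^3\le N\varepsilon$.

*3. With probability $1-o(1)$ we have $l(c\varepsilon,\delta)\ge2\mu$.* In each marked active cell, take the pieces at distance at least $h_J/\kappa$ from its ends and arrange them in groups of $\kappa$ consecutive pieces. The groups cover all but at most $2h_J/\kappa+(\kappa+2)s=o(h_J)$ of the cell.

Let $A$ be any measurable set on which $|f(x)-f(y)|\le2\mu|x-y|+c\varepsilon$. Suppose that $x,y\in A$ lie outside the zones, in pieces $P,P'$ of one group. Then $|x-y|\le\kappa^2h_{J+1}$ and $\varphi_I(x)\ge h_J/\kappa$. Since $g_{J-1}$ and $\varphi_I$ are 1-Lipschitz, (13) gives

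$$\beta\,|\xi_P-\xi_{P'}|\,\frac{h_J}{\kappa}\le(2\mu+2)\kappa^2h_{J+1}+(c+2)h_{J+1}.$$

As $\beta B\ge\kappa^4$, we obtain $|\xi_P-\xi_{P'}|\le C_1/\kappa$, where $C_1=2\mu+c+4$.

Consider the largest fraction of the $\kappa$ coefficients of a group that fit in an interval of length $C_1/\kappa$. By the Glivenko–Cantelli theorem its expectation tends to zero. The zones, the inactive cells and the ungrouped parts of the marked active cells also have expected total length $o(1)$. So the measure of the part of $A$ in marked cells is bounded by a random variable that does not depend on $A$ and has expectation $o(1)$.

There are at least $B$ cells of level $J$, so the total length of the marked cells tends to $\delta_1>\delta$ in probability. Thus, with probability $1-o(1)$, every such $A$ has $|A|<1-\delta$.

*4. With probability at least $(1-\delta_1)^\tau-o(1)$ we have $l_n(\varepsilon)\le1$.* Condition on the seed of the method, on $J$, on the marks and on $\omega$. Run the method on $f$ and on $g$, generating each coefficient when it is first needed. Consider the first trial that falls in a zone or in a second piece of some marked cell. Before that trial, both runs compute their answers by the same rule from independent uniform numbers: the coefficient of the only visited piece of $I$ plays the role of $\xi_I$. So the runs can be coupled to coincide until that trial. If there is no such trial among the first $n$, then $l_n(\varepsilon)\le1$ for $f$, because $g$ is 1-Lipschitz.

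The run on $g$ is independent of $J$, the marks and $\omega$, so we now fix its $n$ trial points. The probability that one of them lies in a zone is at most $2n/m^2=o(1)$. Let $X$ be the number of cells of level $J$ containing two trial points separated by $\Gamma$.

Call a cell of level $i$ *branching* if at least two of its subcells of level $i+1$ contain trial points. If $\nu_i$ is the number of branching cells of level $i$, then $\sum_i\nu_i\le n$.

Take a cell of level $j$ containing at least two distinct trial points. The smallest cell containing all these points is branching and has some level $i\ge j$. Different cells of level $j$ give different branching cells. If $J=j<i$, then $\Gamma$ separates the points with probability at most $h_i/s\le2^{j+1-i}/\kappa$. Hence

$$\mathbb EX\le\frac1m\sum_{j=1}^m\Bigl(\nu_j+\frac1\kappa\sum_{i>j}2^{j+1-i}\nu_i\Bigr)\le\frac nm\Bigl(1+\frac2\kappa\Bigr)=\tau+o(1).$$

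By Jensen's inequality, none of these $X$ cells is marked with probability

$$\mathbb E(1-\delta_1)^X\ge(1-\delta_1)^{\tau+o(1)}.$$

This proves the claim of part 4.

By parts 3 and 4, condition (3) fails with probability at least $(1-\delta_1)^\tau-o(1)$ for the random $f$. The same bound therefore holds for at least one of its realizations. Since $\delta_1>\delta$ was arbitrary, the proposition follows. □

REMARK 2. Taking $\tau=t-\alpha/2$ shows that the coefficient $2t$ in Proposition 1 is optimal for all $\mu>1$ and $c\ge3$. The factor 2 has the same source in both proofs. A bounded slope can fluctuate by about $m^{-1/2}$ at each of $m$ levels, so one trial covers a ratio of scales of about $\sqrt m$, and $N=m^{(1/2+o(1))m}$. Both propositions concern the estimate (2) only. The exceptional set may contain the global minimizer, so (3) does not by itself bound the error of minimization.

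The following two examples show that both randomization and sequential choice of trials are necessary. In both, $\mu\ge1$, $c\ge1$ and $\delta$ are arbitrary and fixed.

EXAMPLE 1 (deterministic methods). Run a deterministic method for $n$ trials on the zero function. Divide $[0;1]$ into $R=\lceil4n/(1-\delta)\rceil$ equal parts. On each part with no trial in its interior, add a symmetric peak of height $H=4c\varepsilon/(1-\delta)$. The method makes the same trials on the new function, so $l_n(\varepsilon)=0$.

The sides of the peaks have slope $\pm2HR$. A set on which $|f(x)-f(y)|\le HR|x-y|+c\varepsilon$ meets each side in a set of diameter at most $c\varepsilon/(HR)$, which is a fraction $(1-\delta)/2$ of the side. Its measure is therefore at most $3(1-\delta)/4$. Thus $l(c\varepsilon,\delta)\ge HR>0$, and (3) fails. Since $l(\varepsilon)\le2HR=O(n\varepsilon)$, deterministic methods need at least order $N$ trials.

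For Algorithm A no number of trials suffices. Apply it to $f(x)=x$ with $\varepsilon<(1-\delta)/4$. By inequality (9) of [Zabotin, Chernyshevskij, 2019], every limit point $v_*$ satisfies $f(v_*)-\varepsilon/4\le f(v_i)$ for all trials $v_i$. The point 0 is a trial, so only finitely many trials exceed $\varepsilon/2$. Add peaks as above, now with $R$ arbitrarily large. The entire run is unchanged, so $l_n(\varepsilon)\le1$ for all $n$, whereas the same calculation gives $l(c\varepsilon,\delta)\ge HR-1$.

EXAMPLE 2 (passive methods). Fix an integer $k>1/(1-\delta)$ and put $H=2\mu k+c+1$. Let $m$ be the largest integer with $Hkm4^m\le N$, and normalize $\varepsilon=4^{-m}$. Choose $s$ uniformly from $\{2^{-m-1},\dots,2^{-2m}\}$ and $\omega$ uniformly from $[0;1)$. Take the staircase

$$x\mapsto Hs\,\bigl(\lfloor x/s+\omega\rfloor \bmod k\bigr)$$

and make it continuous by linear interpolation on zones of length $s/m$ centered at its jumps. The resulting $f$ has $l(\varepsilon)\le Hkm\le N\varepsilon$.

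Outside the zones, values on different steps of one period differ by at least $Hs>2\mu ks+c\varepsilon$. So a set on which $2\mu$ is a valid $c\varepsilon$-constant has measure at most $1/k+o(1)$. Hence $l(c\varepsilon,\delta)\ge2\mu$ for large $N$, and (3) requires $l_n(\varepsilon)>1$.

In that case two neighboring trials, at some distance $d$, have values differing by more than $d$. This is possible only if $d<Hks$ and the interval between them meets a zone. For a fixed pair and a fixed $s$, the latter has probability at most $d/s+1/m$. Averaging over $s$ and summing over neighboring pairs shows that a passive method satisfies (3) with probability at most $n(2Hk+1)/m$. Since $m\sim\log_4N$, any fixed positive probability of success requires at least order $\ln N$ trials.

## References

- Belovs A. Adaptive lower bound for testing monotonicity on the line // arXiv:1801.08709. — 2018.
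- Chakrabarty D., Dixit K., Jha M., Seshadhri C. Property testing on product distributions: optimal testers for bounded derivative properties // arXiv:1404.0718. — 2014.
- Dorronsoro J. R. A characterization of potential spaces // Proc. Amer. Math. Soc. — 1985. — Vol. 95. — P. 21–31.
- Ergün F., Kannan S., Kumar S. R., Rubinfeld R., Viswanathan M. Spot-checkers // Journal of Computer and System Sciences. — 2000. — Vol. 60, No. 3. — P. 717–751.
- Huang J. W., Roberts S. J., Calliess J.-P. On the sample complexity of Lipschitz constant estimation // Transactions on Machine Learning Research. — 2023.
- Jha M., Raskhodnikova S. Testing and reconstruction of Lipschitz functions with applications to data privacy // SIAM J. Comput. — 2013. — Vol. 42, No. 2. — P. 700–731.
- Malherbe C., Vayatis N. Global optimization of Lipschitz functions // arXiv:1703.02628. — 2017.
- McShane E. J. Extension of range of functions // Bull. Amer. Math. Soc. — 1934. — Vol. 40. — P. 837–842.
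- Strongin R. G. Numerical methods in multiextremal problems. — Moscow: Nauka, 1978 (in Russian).
- Vanderbei R. J. Extension of Piyavskii's algorithm to continuous global optimization // Journal of Global Optimization. — 1999. — Vol. 14. — P. 205–216.
- Wood G. R., Zhang B. P. Estimation of the Lipschitz constant of a function // Journal of Global Optimization. — 1996. — Vol. 8. — P. 91–103.
- Zabotin V. I., Chernyshevskij P. A. Extension of Strongin's global optimization algorithm to a function continuous on a compact interval // Computer Research and Modeling. — 2019. — Vol. 11, No. 6. — P. 1111–1119.
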